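\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\EX}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\PR}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Distributed Estimation With a Single Token:\\ Exact Connectivity Condition and Second-Order Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear estimation in a directed, time-varying network whose $n$ agents communicate only by passing one token. Balthazar, Xavier and Sinopoli proved that a token driven by a Markov chain attains the asymptotic mean square error (MSE) of the central estimator if the network is \textit{i.i.d.} and strongly connected on average, or deterministic and strongly connected over windows of fixed length $b$. We give a routing rule that attains this MSE whenever the windows needed for connectivity grow sublinearly in time. For independent graphs, which include both earlier settings, no token algorithm can do so under a weaker condition. We also bound the MSE at finite times and study the lag, the number of samples by which the token trails the central estimator. The best worst-case lag is $\Theta(n^2/q)$ on \textit{i.i.d.} networks connected by links of probability at least $q$, and $2^{\Theta(n)}b$ on deterministic networks. Our rule attains both without knowing $q$ or $b$, and the lower bounds allow arbitrary memory, messages and estimators. The lag of the Markov chain token can be exponential in $n$ in the first setting and in $nb$ in the second.
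\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} distributed estimation, a group of agents take repeated noisy measurements of a common parameter and combine them over a network that has no fusion center. The benchmark is the central estimator, which sees each measurement as soon as it is taken. One would like to know on which networks a distributed method can match the benchmark asymptotically, and how far behind it the method is at a given time.

Most methods let many agents transmit at once. The \textit{consensus+innovations} estimator of \cite{kmp} is asymptotically efficient on \textit{i.i.d.} undirected networks that are connected on average, and \cite{credo} keeps an MSE of order $1/t$ while links are activated with decaying probability. Unbounded intervals between communications are treated in \cite{ops} for push-sum averaging and in \cite{mitra} for state observers that forward time-stamped estimates. In fact, if any $b$ consecutive graphs have a strongly connected union, flooding time-stamped statistics keeps every agent within $nb$ samples of the central estimator. This takes up to $n(n-1)$ transmissions per time slot.

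Token methods make at most one transmission per slot. Following the Markov incremental methods of \cite{johansson,ram}, Balthazar, Xavier and Sinopoli \cite{bxs} let a randomly walking token carry the sum of the agents' local statistics. Their main results \cite[Theorems 2 and 4]{bxs} state that the estimate is asymptotically optimal in two scenarios: (I) \textit{i.i.d.} directed graphs that are strongly connected on average, and (II) deterministic graphs that are strongly connected over windows of a fixed length. They ask whether the exponential tail of the hitting times used in their proof can be relaxed, and how the estimate behaves at finite times.

Both questions concern the exploration of a changing graph. An explorer that knows the future needs $\Theta(n^2)$ steps in the worst case when every graph is connected \cite{ehk} or strongly connected \cite{milani}. Random undirected graph sequences are studied in \cite{ehk,baguley}. Without knowledge of the future, lazy random walks have polynomial cover time on undirected \cite{akl} and on balanced directed \cite{dr} sequences. On general directed sequences random walks can take exponential time, and \cite{dr} leaves that case open. We are not aware of an earlier exponential lower bound there for explorers with unrestricted memory and randomization.

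\textit{Contributions:} We keep the statistic that the token carries in \cite{bxs} and change the way the token moves.
\begin{itemize}
\item The new estimator is asymptotically optimal whenever the connectivity windows at time $t$ have length $o(t)$ (Theorem~\ref{thm:opt}). For independent graphs this condition is also necessary, whatever the token algorithm (Theorem~\ref{thm:nec}). The Markov chain token already fails with windows of length $O(\log t)$.
\item We give a finite-time MSE bound (Theorem~\ref{thm:finite}). Its second-order term corresponds to a lag of $O(n^2/q)$ samples in scenario (I), where $q$ is the link probability, and $O(b\,2^n n\log n)$ samples in scenario (II).
\item Every token algorithm has worst-case lag $\Omega(n^2/q)$ in scenario (I) and $\Omega(b\,2^{n/12}/n)$ in scenario (II) (Theorems~\ref{thm:lowI} and~\ref{thm:lowII}). Thus in scenario (II) a single token is exponentially slower than flooding.
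\end{itemize}
The bounds match up to a constant in scenario (I). In scenario (II) they match in $b$ and up to the constant in the exponent, which we do not determine. Unlike the out-degree rule of \cite{bxs}, our rule needs labeled agents that know $n$, and the token carries $O(n^2+\log t)$ additional bits.

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:main} proves its guarantees and Section~\ref{sec:lower} proves the converses. Section~\ref{sec:comp} compares it with the Markov chain token.

\textit{Notation:} We write $\preceq$ for the positive semidefinite order, $I$ for the identity and $x_+$ for $\max(x,0)$. Logarithms are natural unless a base is shown. The letter $c$ stands for an absolute constant whose value may change between occurrences.

\section{Model and assumptions}
\label{sec:model}

The agents form the set $\V=\{1,\ldots,n\}$, $n\ge2$. In slot $t=1,2,\ldots$ agent $i$ observes
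\begin{equation*}
y_i(t)=H_i\theta+w_i(t),\qquad \theta\in\mathbb{R}^L .
\end{equation*}
The next two assumptions are those of \cite{bxs} and hold throughout.

\begin{assumption}
The vectors $w(t)=(w_1(t),\ldots,w_n(t))$ have zero mean and are independent over $t$. The blocks $w_i(t)$ of $w(t)$ are uncorrelated, and $w_i(t)$ has covariance $C_i\succ0$.
\end{assumption}

\begin{assumption}
Agent $i$ knows $H_i$ and $C_i$. With $B_i=H_i^\top C_i^{-1}H_i$, the matrix $\Sigma_c=\sum_i B_i$ is invertible.
\end{assumption}

The local statistic $x_i(t)=H_i^\top C_i^{-1}\frac1t\sum_{u\le t}y_i(u)$ has mean $B_i\theta$ and covariance $B_i/t$. The central estimator $\Sigma_c^{-1}\sum_i x_i(t)$ therefore has covariance $\Sigma_c^{-1}/t$. An estimator $\hat\theta(t)$ is \emph{asymptotically optimal} if, for every $\theta$,
\begin{equation*}
\lim_{t\to\infty}t\,\EX{(\hat\theta(t)-\theta)(\hat\theta(t)-\theta)^\top}=\Sigma_c^{-1}.
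\end{equation*}

\paragraph*{The lag} To compare estimators at second order, including biased ones, we average over $\theta\sim\mathcal N(0,\Sigma_c^{-1})$ and put
\begin{align*}
R(t)&=\tfrac1L\,\EX{(\hat\theta(t)-\theta)^\top\Sigma_c(\hat\theta(t)-\theta)},\\
\Lambda&=\limsup_{t\to\infty}\,t^2\Big(R(t)-\frac1{t+1}\Big).
\end{align*}
With Gaussian noise, the best estimator based on all measurements has $R(t)=1/(t+1)$. If its data are delayed by a fixed number of slots, $\Lambda$ equals that number. We call $\Lambda$ the \emph{lag}; it is a version of the deficiency of Hodges and Lehmann \cite{hl}.

\paragraph*{Network model} The links available in slot $t$ form a directed graph $G(t)$ on $\V$. The sequence of graphs may be random, and it is independent of $\theta$ and of the noise. Let $G[t,b]$ be the union of $G(t),\ldots,G(t+b-1)$.

\begin{assumption}
\label{asp:net}
There is a nondecreasing sequence of positive integers $b(t)=o(t)$ such that, for every $t$, conditionally on $G(1),\ldots,G(t-1)$, the graph $G[t,b(t)]$ is strongly connected with probability at least $1/2$.
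\end{assumption}

The two scenarios of \cite{bxs} are special cases with constant $b(t)$.
\begin{itemize}
\item[(I)] The graphs are \textit{i.i.d.}, and the links that are present with probability at least $q>0$ form a strongly connected graph.
\item[(II)] The graphs are deterministic, and $G[t,b]$ is strongly connected for every $t$.
\end{itemize}
For (I) take $b=\lceil q^{-1}\log 4n\rceil$ and apply a union bound to a strongly connected spanning subgraph with at most $2n$ links. The same argument covers independent graphs whose link probability $q(t)$ decreases with $tq(t)\to\infty$.

\paragraph*{Token algorithms} Let $p(t)$ be the agent holding the token in slot $t$, with $p(1)$ fixed. Let $\tau_i(t)$ be the last slot up to $t$ in which $i$ held it, or $0$ if there is none. In each slot every agent sees its own out-neighbors. The holder outputs an estimate, and then keeps the token or sends it to an out-neighbor. Nothing else is transmitted.

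Formally, in a \emph{token algorithm} the estimate $\hat\theta(t)$ and the choice of $p(t+1)$ are measurable functions of an independent random seed and of the measurements and out-neighborhoods of each agent $i$ up to time $\tau_i(t)$. So the token may carry everything known to the agents it has visited, and its route may depend on the data.

\section{Token estimator}
\label{sec:alg}

Let $S(t)=\{i:\tau_i(t)>0\}$. As in \cite{bxs}, the token carries
\begin{equation*}
d(t)=\sum_{i\in S(t)}x_i(\tau_i(t)),\qquad K(t)=\sum_{i\in S(t)}B_i .
\end{equation*}
Its estimate is $s(t)=K(t)^{-1}d(t)$ if $S(t)=\V$, and $s(t)=0$ otherwise. Agent $i$ stores the last estimate it saw, $s_i(t)=s(\tau_i(t))$, with $s(0)=0$.

\paragraph*{Tours and phases} The token makes successive \emph{tours}. Put $T_0=1$, and let $T_{k+1}$ be the first $t$ for which $\{p(T_k),\ldots,p(t)\}=\V$. Tour $k$ is in progress at time $t$ if $T_k\le t<T_{k+1}$, and $t-T_k$ is then its \emph{age}.

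A tour runs phases $j=0,1,\ldots$ until it ends. Phase $j$ has \emph{budget} $\beta=2^j$ and lasts $2\beta$ slots, so it starts at age $2\beta-2$ and ends at age $4\beta-2$. Its first $\beta$ slots are given to a survey. Its last $\beta$ slots contain
\begin{equation*}
M=2^n\lceil\log 64n\rceil
\end{equation*}
consecutive probes of $\lfloor\beta/M\rfloor$ slots each. The token waits in any unused slot.

\paragraph*{Probe} Draw a uniformly random set $W\subseteq\V$. Whenever the holder has an out-neighbor in $W$ that has not been visited during this probe, send the token there, breaking ties by label. Otherwise wait. Guessing the vertex set of a path is in the spirit of color coding \cite{ayz}.

\paragraph*{Survey} Let $\ell=\lfloor\beta/(2n)\rfloor$ and $\kappa=200n$. The token \emph{inspects} an agent by staying there for $\ell$ slots and marking the outgoing links that are present in at least $\kappa$ of them. A survey begins with no marks and inspects the current holder. It then follows a shortest path of marked links to the nearest uninspected agent, waiting for each link in turn, inspects that agent, and repeats. If there is no such path, it waits. This is the greedy exploration rule for static directed graphs \cite{fw}, applied to the marked links.

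\paragraph*{Implementation} Algorithm~\ref{alg:tour} lists the updates. The route does not depend on the measurements, and no parameter depends on the network except through $n$.

\begin{algorithm}
\caption{Touring token}\label{alg:tour}
\begin{algorithmic}[1]
\State Agents: $\tilde x_i\gets0$, $s_i\gets0$
\State Token: $d\gets0$, $K\gets0$, $S\gets\emptyset$, $S'\gets\emptyset$, $T\gets1$
\For{$t=1,2,\ldots$}
\State Every agent updates its statistic; let $i=p(t)$
\State $d\gets d-\tilde x_i+x_i(t)$, then $\tilde x_i\gets x_i(t)$
\State \textbf{if} $i\notin S$ \textbf{then} $K\gets K+B_i$, $S\gets S\cup\{i\}$
\State \textbf{if} $S=\V$ \textbf{then} $s_i\gets K^{-1}d$
\State $S'\gets S'\cup\{i\}$
\State \textbf{if} $S'=\V$ \textbf{then} $T\gets t$, $S'\gets\{i\}$
\State Choose $p(t+1)$ as scheduled for age $t-T$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main Results}
\label{sec:main}

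We first show that a phase with a large enough budget is likely to end its tour. From this we derive tail bounds for the tours, and then the two theorems. Let $\F_t$ be generated by the graphs and the random draws of the slots before $t$.

Given a starting agent and time, call $z$ \emph{reachable by time $t$} if some sequence of waits and moves along available links brings a token to $z$ by time $t$.

\begin{lemma}(A probe finds earliest routes)
\label{lem:probe}
Fix the graphs and the start of a probe. If $z$ is reachable by the end of the probe, the probe visits $z$ with probability at least $2^{-(n-1)}$.
\end{lemma}
\begin{proof}
Let $v_0$ be the starting agent and $e(v)$ the earliest time by which $v$ is reachable. Every reachable $v\ne v_0$ has a predecessor $u$ with $e(u)<e(v)$ and $(u,v)\in G(e(v)-1)$. Tracing predecessors back from $z$ gives a path $v_0,\ldots,v_k=z$ with $e(v_0)<\cdots<e(v_k)$, a foremost journey in the sense of \cite{bfj}.

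With probability $2^{-(n-1)}$ we have $W\setminus\{v_0\}=\{v_1,\ldots,v_k\}$. Assume this, and suppose that the token is at $v_i$ at time $e(v_i)$, having visited exactly $v_0,\ldots,v_i$. It can only move to some $v_l$ with $l>i$, and it cannot arrive there before time $e(v_l)$. Hence it waits until slot $e(v_{i+1})-1$, in which $v_{i+1}$ is the only eligible out-neighbor. By induction it arrives at $z$ at time $e(z)$.
\end{proof}

Under Assumption~\ref{asp:net} define
\begin{equation}
\label{eq:D}
D(t)=2nM\,b(t).
\end{equation}
In scenario (I) we may instead take
\begin{equation}
\label{eq:DI}
D(t)=\lceil 1000\,n^2/q\rceil .
\end{equation}
The results of this section hold for either choice.

\begin{lemma}(A long phase ends the tour)
\label{lem:phase}
Consider a phase that is scheduled to end by time $t$ and has budget $\beta\ge D(t)$. Conditionally on the past at its start, the tour outlasts this phase with probability at most $1/64$.
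\end{lemma}
\begin{proof}
We may let the phase run to its end, and it suffices to bound the probability that it misses some agent.

Take $D$ as in \eqref{eq:D}. Each probe contains $2n-3$ disjoint windows of length $b(t)$. Given the past, each window has a strongly connected union with probability at least $1/2$. The number of such windows thus dominates a binomial variable with parameters $2n-3$ and $1/2$, and it is at least $n-1$ with probability at least $1/2$. Each such window has a link leaving the set of agents reachable at its start, unless that set is $\V$ (compare \cite[Lemma 7]{bxs}). So with probability at least $1/2$ all agents are reachable by the end of the probe.

Since $W$ is independent of the graphs and of the past, Lemma~\ref{lem:probe} shows that each probe visits a given agent with conditional probability at least $2^{-n}$. Some agent is missed by all $M$ probes with probability at most $n\E^{-M2^{-n}}\le1/64$.

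Now take scenario (I) and $D$ as in \eqref{eq:DI}, so that $\ell q\ge2\kappa$. Let $q_e$ be the probability of link $e$, and call $e$ \emph{rare} if $\ell q_e\le\kappa/6$. A survey tests each link at most once, and given the past the count is binomial with parameters $\ell$ and $q_e$. By Chernoff's bounds, a tested link with $q_e\ge q$ is left unmarked with probability at most $\E^{-\kappa/4}$, and a rare link is marked with probability at most $(\E/6)^\kappa\le\E^{-\kappa/4}$. So an error of either kind occurs with probability at most $n^2\E^{-50n}$.

Without errors, there is a marked path to an uninspected agent as long as one remains. Indeed, take a path to such an agent along links with $q_e\ge q$ and stop at its first uninspected agent. When $i$ agents have been inspected, the path followed has at most $i$ links, so there are fewer than $n^2/2$ crossings in all. Crossing a link that is not rare takes a geometric time with mean below $6\ell/\kappa$. The total time $X$ spent on such crossings has mean at most $3n^2\ell/\kappa$, and $\PR{X>n\ell}\le3/200$.

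If there is no error and $X\le n\ell$, the survey visits every agent within $2n\ell\le\beta$ slots. Finally, $n^2\E^{-50n}+3/200<1/64$.
\end{proof}

Let $E(u,v)$ be the event that no $T_k$ lies in $(u,v]$.

\begin{lemma}(Tails for the tours)
\label{lem:tail}
Under Assumption~\ref{asp:net}, for all real $1\le u<v\le t$,
\begin{align}
\PR{E(u,v)}&\le c\,\big(D(t)/(v-u)\big)^5,\label{eq:tailA}\\
\PR{E(u,v)}&\le c'\,(u/v)^6,\label{eq:tailB}
\end{align}
where $c'$ depends only on the sequence $D(\cdot)$.
\end{lemma}
\begin{proof}
Rounding $u$ and $v$ down leaves the event unchanged and affects only the constants, so let them be integers.

Let $g<v$ and $a\ge2$, and suppose that the tour in progress at time $g$ has age at most $a$. Its phases with $a\le\beta\le(v-g)/4$ start at time $g$ or later and end by time $v$. There are at least $\log_2\big((v-g)/(8a)\big)$ of them. If Lemma~\ref{lem:phase} applies to each one, then on the event just supposed
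\begin{equation}
\label{eq:basic}
\PR{E(g,v)\mid\F_g}\le\Big(\frac{8a}{v-g}\Big)^6 .
\end{equation}

For \eqref{eq:tailA} write $D=D(t)$ and $x=v-u$, and assume $x\ge D$, since otherwise there is nothing to prove. The tour in progress at time $u$ was in progress, with age below $D$, at one of the times $g=u-rD$, $r=0,1,\ldots$. Applying \eqref{eq:basic} with $a=D$ at each of these times gives
\begin{equation*}
\PR{E(u,v)}\le\sum_{r\ge0}\Big(\frac{8D}{x+rD}\Big)^6\le c\Big(\frac Dx\Big)^5 .
\end{equation*}

For \eqref{eq:tailB}, use $D(t)=o(t)$ to choose $a_0\ge2$ with $D(5\beta)\le\beta$ for all $\beta\ge a_0$. Take $g=u$ and $a=\max(u,a_0)$. A phase of the current tour with $\beta\ge a$ ends by time $u+4\beta\le5\beta$, so Lemma~\ref{lem:phase} applies to it. For $v\ge2u$, \eqref{eq:basic} gives $\PR{E(u,v)}\le(16a_0u/v)^6$. For $v<2u$ this bound exceeds one.
\end{proof}

\begin{theorem}(Estimator is asymptotically optimal with sublinear windows)
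\label{thm:opt}
Under Assumption~\ref{asp:net}, the estimate $s(t)$ and every stored estimate $s_i(t)$ converge to $\theta$ almost surely and are asymptotically optimal.
\end{theorem}
\begin{proof}
Let $\hat\theta(t)$ be one of these estimates and let
$\Phi(t)=\mathbb E[(\hat\theta(t)-\theta)(\hat\theta(t)-\theta)^\top]$.
Put $\sigma(t)=T_{k-2}$ if $T_k\le t<T_{k+1}$ with $k\ge2$, and $\sigma(t)=1$ if $t<T_2$.

If $k\ge2$, every agent held the token at some time in $[T_{k-1},T_k]$, and from time $T_{k-1}$ on all statistics in the token date from time $T_{k-2}$ or later. Therefore
\begin{equation}
\label{eq:form}
\hat\theta(t)=\Sigma_c^{-1}\sum_jx_j(t_j),\qquad\sigma(t)\le t_j\le t,
\end{equation}
where the $t_j$ are determined by the route. If $t<T_2$, either \eqref{eq:form} holds or $\hat\theta(t)=0$. The route is independent of the noise. Given the route, the estimate \eqref{eq:form} is unbiased with covariance $\Sigma_c^{-1}(\sum_jB_j/t_j)\Sigma_c^{-1}$. It follows that
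\begin{align}
\Phi(t)&\succeq t^{-1}\,\PR{T_2\le t}\,\Sigma_c^{-1},\label{eq:lo}\\
\Phi(t)&\preceq\EX{1/\sigma(t)}\Sigma_c^{-1}+\PR{T_2>t}\theta\theta^\top.\label{eq:up}
\end{align}

Let $1\le u<t$. If $\sigma(t)\le u$, then $(u,t]$ contains at most two of the times $T_k$. So if $(u,t]$ is cut into three intervals, one of them contains none. Using intervals of equal length in \eqref{eq:tailA}, and intervals with equal ratios of endpoints in \eqref{eq:tailB}, we obtain
\begin{align}
\PR{t-\sigma(t)\ge x}&\le c\,(D(t)/x)^5,&&x>0,\label{eq:sigA}\\
\PR{t/\sigma(t)\ge y}&\le3c'y^{-2},&&y>1.\label{eq:sigB}
\end{align}
By \eqref{eq:sigA}, $t/\sigma(t)\to1$ in probability, and by \eqref{eq:sigB} these ratios are uniformly integrable. Hence $\EX{t/\sigma(t)}\to1$. Taking $y=t$ in \eqref{eq:sigB} gives $t\,\PR{T_2>t}\to0$. Now \eqref{eq:lo} and \eqref{eq:up} yield $t\Phi(t)\to\Sigma_c^{-1}$.

The process $\sigma(t)$ is nondecreasing and diverges in probability, so it diverges almost surely. By Kolmogorov's strong law $x_j(t)\to B_j\theta$ almost surely, and \eqref{eq:form} gives $\hat\theta(t)\to\theta$.
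\end{proof}

\begin{theorem}(Error at finite times)
\label{thm:finite}
Under Assumption~\ref{asp:net}, for all $\theta$ and $t\ge2$, the MSE matrix $\Phi(t)$ of $s(t)$ or of any $s_i(t)$ satisfies
\begin{equation*}
\Phi(t)\preceq\Big(\frac1t+\frac{cD}{t^2}\Big)\Sigma_c^{-1}+c\Big(\frac Dt\Big)^5\big(\Sigma_c^{-1}+\theta\theta^\top\big),
\end{equation*}
where $D=D(t)$. In particular $\Lambda\le c\,n^2/q$ in scenario (I), and $\Lambda\le c\,b\,2^nn\log n$ in scenario (II).
\end{theorem}
\begin{proof}
Let $A$ be the event $t-\sigma(t)\ge t/2$, which contains $\{T_2>t\}$. Outside $A$ we have $1/\sigma(t)\le1/t+2(t-\sigma(t))/t^2$, and on $A$ we have $1/\sigma(t)\le1$. By \eqref{eq:sigA}, $\EX{t-\sigma(t)}\le cD$ and $\PR{A}\le c(D/t)^5$. Substituting in \eqref{eq:up} proves the bound. Averaging it over $\theta$ gives $R(t)\le1/t+cD/t^2+2c(D/t)^5$, so $\Lambda\le cD+1$ when $D$ is constant.
\end{proof}

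\section{Limits of token algorithms}
\label{sec:lower}

In this section and the next, the vectors $w(t)$ are Gaussian and $\theta\sim\mathcal N(0,\Sigma_c^{-1})$. The algorithm is arbitrary and may be designed for the given measurement model and the given $n$, $q$ or $b$.

The share of agent $i$ in the total information is $\omega_i=\tr(\Sigma_c^{-1}B_i)/L$, and the shares sum to one. We call the model \emph{balanced} if $\omega_i=1/n$ for all $i$, as happens when the sensors are identical. The following lemma is proved in Appendix~\ref{ap:stale}.

\begin{lemma}(Cost of stale data)
\label{lem:stale}
For every token algorithm, even one that is told the whole sequence of graphs:
\begin{enumerate}
\item[(a)] $\Lambda\ge\limsup_t\sum_i\omega_i\,\EX{t-\tau_i(t)}$;
\item[(b)] if the algorithm is asymptotically optimal and $H_i\neq0$, then $\tau_i(t)/t\to1$ in probability.
\end{enumerate}
\end{lemma}

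\begin{theorem}(Sublinear windows are necessary)
\label{thm:nec}
Let $H_i\ne0$ for all $i$, and let the graphs $G(t)$ be independent (for example, deterministic). An asymptotically optimal token algorithm exists if and only if Assumption~\ref{asp:net} holds.
\end{theorem}
\begin{proof}
Sufficiency is Theorem~\ref{thm:opt}. For necessity fix $\epsilon>0$ and put $h=\lceil\epsilon t\rceil$. By Lemma~\ref{lem:stale}(b), with probability tending to one the token visits every agent in $(t,t+h]$ and again in $(t+h,t+2h]$. Its route then leads from any agent to any other, so $G[t,2h]$ is strongly connected.

Let $b_0(t)$ be the least $b$ for which $G[t,b]$ is strongly connected with probability at least $1/2$. We have shown that $b_0(t)=o(t)$. It is finite for every $t$, because $b_0(t)\le b_0(t+1)+1$. Then $b(t)=\max_{u\le t}b_0(u)$ is nondecreasing and $o(t)$. By independence, conditioning on earlier graphs changes nothing.
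\end{proof}

The next proof uses a standard directed graph in which every covering walk has quadratic length; see \cite{milani} for a related example.

\begin{theorem}(Lower bound in scenario (I))
\label{thm:lowI}
Let the model be balanced, $n\ge8$ and $0<q\le1$. There is a network in scenario (I) on which every token algorithm has $\Lambda\ge n^2/(200q)$.
\end{theorem}
\begin{proof}
Let $m=\lfloor n/2\rfloor$. Take the path $1\to2\to\cdots\to m$ and call the other agents leaves. Add links from $m$ to every leaf and from every leaf to $1$. In each slot, independently, this whole graph is present with probability $q$, and otherwise there are no links.

Going from one leaf to another takes at least $m+1$ moves. In $x=\lfloor m^2/(2q)\rfloor$ consecutive slots, the expected number of leaves visited is thus at most $1+qx/(m+1)\le1+m/2$. For $t\ge x$, the expected number of leaves with $t-\tau_i(t)\ge x$ is therefore at least $m/2-1\ge m/4$. Since $x\ge m^2/(4q)$ and $m\ge4n/9$, Lemma~\ref{lem:stale}(a) gives $\Lambda\ge m^3/(16nq)\ge n^2/(200q)$.
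\end{proof}

\paragraph*{A network with many time scales} Scenario (II) needs a different construction. A token can learn a network that changes slowly, and it can wait for a favorable link in a network that changes quickly. We therefore place obstacles in series, each changing half as often as the one before.

Let $n\ge26$ and $m=\lfloor(n-2)/12\rfloor\ge2$. Split $\V$ into \emph{levels} $V_1,\ldots,V_m$ of $12$ agents each, a single agent $V_{m+1}=\{z\}$, and a nonempty remainder $V_0$. Group the slots into \emph{rounds} of length $b$. For $1\le j\le m$, group the rounds into consecutive \emph{periods of level $j$}, each with $2^{j-1}$ rounds. For each such period choose a \emph{key} uniformly from $V_j$, independently of everything else.

Links are present only in the last slot of a round. They go
\begin{itemize}
\item from every agent to every other agent that lies in $V_0$;
\item from every agent of $V_0$ to every agent of $V_1$;
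\item from the current key of $V_j$ to every agent of $V_{j+1}$, for $1\le j\le m$.
\end{itemize}
This graph is strongly connected, so every choice of keys gives a network in scenario (II). The token occupies one agent in each round.

Fix a token algorithm. For a period $P$ of level $j$, list first the agents of $V_j$ that the token occupies during $P$, in order of first occupation, and then the remaining ones in order of label. Let $U_P\in\{1,\ldots,12\}$ be the position of the key in this list.

\begin{lemma}(Adaptivity does not bias the positions)
\label{lem:rank}
The variables $U_P$, over all periods of all levels, are independent and uniform on $\{1,\ldots,12\}$.
\end{lemma}
\begin{proof}
Fix the seed, $\theta$ and the noise, so that the route is a function of the keys. Restrict time to any finite number of initial periods of level $m$. We show that the map from the keys to the vector $(U_P)$ is injective. Its domain and codomain have the same finite size, so it is then a bijection and preserves the uniform law.

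Suppose that two choices of keys give the same $(U_P)$, and that the two routes agree through round $r$. Apart from the fixed quantities and the route so far, the next move depends only on facts of the following kind: whether an agent $i\in V_j$ is the key of a period $P$, where $i$ was occupied in some round between the start of $P$ and round $r$.

If $P$ is complete by round $r$, its list is the same for both choices, and so is its key. Otherwise $i$ has been occupied during $P$, so its position in the list is already determined and is the same for both choices. It is the key exactly when that position equals $U_P$. In both cases the facts agree, so the routes agree through round $r+1$. By induction the routes coincide, hence so do the lists and the keys.
\end{proof}

For a period $P$ of level $j$, let $Y_P$ be the number of rounds of $P$ at whose end the token moves from $V_j$ to $V_{j+1}$. We compare $Y_P$ with a recursion of the type studied in \cite{derrida} and in parking on trees \cite{aldous}, and use a generating function to bound it, as is usual for such recursions.

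\begin{lemma}(Few crossings per period)
\label{lem:cross}
For every period $P$, $\PR{Y_P\ge1}\le1/2$.
\end{lemma}
\begin{proof}
Let $P$ have level $j$. If $j\ge2$, let $P'$ and $P''$ be its two halves, which are periods of level $j-1$, and put $N=Y_{P'}+Y_{P''}$. If $j=1$, put $N=0$.

A \emph{stay} is a maximal run of rounds of $P$ spent in $V_j$. Since $V_j$ has no internal links, each stay is at one agent. There are at most $N+1$ stays: a stay that does not begin in the first round of $P$ requires $j\ge2$ and a move from $V_{j-1}$ during $P$. Each move counted in $Y_P$ ends a stay at the key. If there is such a move, at least $U_P-1$ stays were at other agents. Hence
\begin{equation*}
Y_P\le(N+2-U_P)_+ .
\end{equation*}

Define $Z_P=(2-U_P)_+$ at level $1$, and
\begin{equation*}
Z_P=(Z_{P'}+Z_{P''}+2-U_P)_+
\end{equation*}
at higher levels. By induction $Y_P\le Z_P$. By Lemma~\ref{lem:rank}, $Z_{P'}$, $Z_{P''}$ and $U_P$ are independent, and $g_j=\EX{2^{Z_P}}$ depends only on the level. For an integer $k\ge0$,
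\begin{equation*}
\EX{2^{(k+2-U_P)_+}-1}\le\frac1{12}\sum_{y=1}^{k+1}(2^y-1)\le\frac{4\cdot2^k-3}{12}.
\end{equation*}
With $g_0=1$ this gives $g_j\le1+(4g_{j-1}^2-3)/12$. The right side is at most $3/2$ when $g_{j-1}\le3/2$, so $g_j\le3/2$ for all $j$. Finally, $\PR{Y_P\ge1}\le\EX{2^{Z_P}-1}\le1/2$.
\end{proof}

\begin{theorem}(Lower bound in scenario (II))
\label{thm:lowII}
Let the model be balanced, $n\ge26$ and $b\ge1$. For every token algorithm there is a deterministic network in scenario (II) on which
\begin{equation*}
\Lambda\ge\frac{2^{n/12}\,b}{40\,n}.
\end{equation*}
\end{theorem}
\begin{proof}
Let $h=2^{m-2}b$ and
$\Delta(t)=\min\{h,\max_i(t-\tau_i(t))\}$.
A period $P$ of level $m$ has two halves of $h$ slots each. Let $t_1$ and $t_2$ be their last slots.

If $Y_P=0$, the token does not enter $z$ during $P$. Either it is at $z$ throughout the first half, and then $\Delta(t_1)=h$, or it is away from $z$ throughout the second half, and then $\Delta(t_2)=h$. By Lemma~\ref{lem:cross}, $\EX{\Delta(t_1)+\Delta(t_2)}\ge h/2$. This holds in every period, so $\limsup_t\EX{\Delta(t)}\ge h/4$.

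Since $\Delta(t)\le h$, Fatou's lemma gives
\begin{equation*}
\EX{\limsup_t\EX{\Delta(t)\mid\text{keys}}}\ge h/4 .
\end{equation*}
Some choice of keys therefore has $\limsup_t\EX{\Delta(t)}\ge h/4$. On that network Lemma~\ref{lem:stale}(a) yields $\Lambda\ge h/(4n)=2^mb/(16n)$, and $m\ge(n-13)/12$.
\end{proof}

\section{Comparison with the Markov chain token}
\label{sec:comp}

The rules admitted in \cite{bxs} take each available link with probability at least some $\delta>0$, whatever the past. We show that the improvements above cannot be obtained by a sharper analysis of those rules. In the examples all out-degrees are at most two, and the out-degree weights (with a self-loop in parts (b) and (c)) have $\delta=1/2$.

\begin{proposition}
Let the model be balanced and $n\ge3$. Suppose that the token takes each available link with conditional probability at least $\delta\in(0,1)$. Whatever estimator it uses:
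\begin{enumerate}
\item[(a)] on some static network, which is in scenario (I) with $q=1$, $\Lambda\ge\frac1{2n}(1-\delta)^{-(n-2)}-1$;
\item[(b)] for each $b\ge2$, on some network in scenario (II), $\Lambda\ge\frac1{2n}(1-\delta)^{-(n-2)(b-1)}-1$;
\item[(c)] on some deterministic network with $b(t)=O(\log t)$, it is not asymptotically optimal.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $F$ be the path $1\to2\to\cdots\to n$, and let $F'$ consist of the links $i\to1$, $i\neq1$. If $\PR{p(t)=n}\le\pi$ for all large $t$, then $\PR{t-\tau_n(t)\ge x}\ge1-x\pi$ for each integer $x\ge1$ and large $t$. Lemma~\ref{lem:stale}(a) then gives
\begin{equation*}
\Lambda\ge\frac1n\sum_{x\ge1}(1-x\pi)_+\ge\frac1{2n\pi}-1 .
\end{equation*}

For (a) use $F\cup F'$ in every slot. To be at $n$, the token must have declined a link to $1$ in each of the previous $n-2$ slots. So we may take $\pi=(1-\delta)^{n-2}$.

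For (b) repeat a cycle of $b-1$ slots with graph $F'$ and one slot with graph $F$. The label of the holder rises by at most one per cycle. To be at $n$ during a cycle, the token must have stayed away from $1$ throughout the previous $n-2$ cycles. So we may take $\pi=(1-\delta)^{(n-2)(b-1)}$.

For (c) let cycle $k$ have $\lceil2\delta^{-1}\log(k+1)\rceil$ slots with graph $F'$, followed by one with graph $F$. The token is at $n$ during cycle $k+1$ with probability at most $(k+1)^{-2}$. By the Borel--Cantelli lemma it is there only finitely often, and Lemma~\ref{lem:stale}(b) applies.
\end{proof}

On the same three networks Algorithm~\ref{alg:tour} has, respectively, lag $O(n^2)$, lag $O(b\,2^nn\log n)$, and an asymptotically optimal MSE.

\section{Future work}

The exponential growth rate of the best lag in scenario (II) lies between $2^{1/12}$ and $2$ per agent, and its value remains open. Theorem~\ref{thm:lowII} concerns one token, whereas flooding has lag of order at most $nb$. It would be useful to know how many tokens are needed for a polynomial lag. Our rule uses $n$ to recognize the end of a tour, and we do not know whether Theorem~\ref{thm:opt} can hold when neither $n$ nor $b(\cdot)$ is known.

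\appendices

\section{}
\label{ap:stale}

Here we prove Lemma~\ref{lem:stale}. Let $\mathcal H_t$ be generated by the seed, all the graphs, the route up to time $t$, and the measurements $y_i(u)$ with $u\le\tau_i(t)$. The estimate $\hat\theta(t)$ is $\mathcal H_t$-measurable.

Fix the seed, the graphs and a possible route up to time $t$, with last visits $t_1,\ldots,t_n$. Each move is a function of the data collected before it. So the event that the token follows this route is determined by the measurements $y_i(u)$, $u\le t_i$, and it adds nothing to them when we condition. Hence, given $\mathcal H_t$, the vector $\theta$ is Gaussian with inverse covariance
\begin{equation*}
J=\Sigma_c+\sum_i\tau_i(t)B_i=\sum_i(\tau_i(t)+1)B_i .
\end{equation*}

\textit{Part (a).} Let $a(t)=\sum_i\omega_i\EX{t-\tau_i(t)}$. The conditional mean minimizes the quadratic loss. Applying Jensen's inequality to the eigenvalues of $\Sigma_c^{-1}J$ and to the expectation,
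\begin{align*}
R(t)&\ge\frac1L\EX{\tr(\Sigma_cJ^{-1})}\ge\frac{L}{\EX{\tr(\Sigma_c^{-1}J)}}\\
&=\frac1{t+1-a(t)}\ge\frac1{t+1}+\frac{a(t)}{(t+1)^2}.
\end{align*}
Thus $\Lambda\ge\limsup_ta(t)$.

\textit{Part (b).} Let $Q_t=(t+1)\|\Sigma_c^{1/2}(\hat\theta(t)-\theta)\|^2$ and fix $r>0$. Asymptotic optimality gives $\EX{Q_t\mid\theta}\to L$ for every $\theta$. By Fatou's lemma for bounded variables,
\begin{equation}
\label{eq:trunc}
\limsup_t\EX{\min(Q_t,r)}\le L .
\end{equation}

Anderson's inequality \cite{anderson} states that $\PR{X+v\in C}\le\PR{X\in C}$ for a centered Gaussian vector $X$, a fixed vector $v$ and a symmetric convex set $C$. Applied to balls, conditionally on $\mathcal H_t$, it gives
\begin{equation*}
\EX{\min(Q_t,r)\mid\mathcal H_t}\ge f_r(\Gamma),
\end{equation*}
where $\Gamma=(t+1)\Sigma_c^{1/2}J^{-1}\Sigma_c^{1/2}$, and $f_r(A)=\EX{\min(\xi^\top A\xi,r)}$ for a fixed matrix $A$ and $\xi\sim\mathcal N(0,I)$. The function $f_r$ is monotone in $A$ and tends to $\tr A$ as $r\to\infty$.

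Let $\tilde B_j=\Sigma_c^{-1/2}B_j\Sigma_c^{-1/2}$. These matrices sum to $I$, and $\Gamma^{-1}=\sum_j\frac{\tau_j(t)+1}{t+1}\tilde B_j$. So $\Gamma\succeq I$ always. Fix $0<\epsilon<1$. On the event $t-\tau_i(t)\ge\epsilon(t+1)$ we have $\Gamma^{-1}\preceq I-\epsilon\tilde B_i$, and hence $\Gamma\succeq I+\epsilon\tilde B_i$. Let $\pi$ be the upper limit of the probability of this event. Then \eqref{eq:trunc} implies
\begin{equation*}
L\ge(1-\pi)f_r(I)+\pi f_r(I+\epsilon\tilde B_i).
\end{equation*}
Letting $r\to\infty$ gives $\pi\epsilon\tr\tilde B_i\le0$. Since $H_i\ne0$, the trace is positive, and so $\pi=0$. \hfill$\square$

\end{document}
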